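\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MNR}{\mathrm{MNR}}
\newcommand{\INV}{\mathrm{INV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rk}{\mathrm{rk}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Limits of vertex nomination between graphs via low-dimensional embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two graphs on $n$ vertices with a hidden correspondence, vertex nomination ranks the vertices of one graph as candidate matches for a vertex of the other. A common strategy embeds each graph in $\R^d$, aligns the two point clouds, and ranks by inner products or squared distances, possibly through an assignment problem. We bound what this strategy can achieve when the embeddings are arbitrary functions of the respective graphs and an oracle chooses the alignment. We require that $d\le c\log n$ and that each embedded point, and the alignment, take at most $n^c$ bits, for a small constant $c$. For dense generalized random dot product graphs with fixed edge correlation $\rho\in(0,1)$ and a regular latent distribution of dimension $k<4$, every such scheme has mean normalized rank at least $e^{-Cd}n^{-k/2}$ with high probability. Spectral embedding augmented with seed coordinates attains this bound up to logarithmic factors and the constant $C$. The dimension needed for perfect nomination is therefore of order $\log n$. For block models with Gaussian edge weights we find the exact exponents. The optimal mean normalized rank of inner product ranking is $\{(2-2\rho^2)/(2-\rho^2)\}^{d/2+o(d)}$, and the optimal fraction of pairs for which the assignment cost favors a swap is $(1-\rho^2)^{d/2+o(d)}$. Both are attained using linear features of the edge weights. The proofs combine Gromov's waist inequality with a parallel repetition argument.
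\end{abstract}

\section{Introduction}

The same entities often appear in several networks, such as the users of two social platforms or the neurons of two connectomes, with no record of which vertex is which. Given graphs $G_1$ and $G_2$ and a vertex $x$ of $G_1$, vertex nomination asks for an ordering of the vertices of $G_2$ that places the counterpart $\sigma(x)$ near the top. No procedure is consistent under all distributions (Lyzinski et al., 2019), so procedures are compared under generative models. The usual choice is a pair of low-rank random graphs whose corresponding edges have correlation $\rho$.

Two kinds of procedure are in use. The first compares the edges of the two graphs by graph matching (Patsolic et al., 2020). The second embeds each graph in a Euclidean space and works with the embedded points, which is much cheaper. Agterberg et al.\ (2020) cluster aligned spectral embeddings. Zheng et al.\ (2022) align spectral embeddings by orthogonal Procrustes or point set registration and then solve a quadratically regularized assignment problem. They prove that the leading term of the alignment error is proportional to $(1-\rho)^{1/2}$. In their block model simulations, correlation lets the method do better than guessing within the correct block, but the accuracy does not improve as the graphs grow.

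This raises the question of how much of the edge correlation an embedding can retain. The information is certainly present. Dense correlated Erd\H{o}s--R\'enyi graphs can be matched exactly in polynomial time at any constant correlation (Ding and Li, 2023), and there are related results for sparse graphs and block models (Mao et al., 2023; Chai and R\'acz, 2024). One might hope to reach this accuracy by replacing the spectral step with subgraph counts or a trained neural network, or by improving the alignment.

The current paper shows that, in a fixed dimension, no such replacement suffices. We let each embedding be any function of its whole graph, and we let an oracle who knows $\sigma$ choose the alignment. Scores are inner products or squared distances with arbitrary offsets. The dimension is at most a small multiple of $\log n$, and the precision is at most a small power of $n$. For dense generalized random dot product graphs with fixed $\rho\in(0,1)$ and a regular latent distribution of dimension $k<4$, the mean normalized rank is then at least $e^{-Cd}n^{-k/2}$ (Theorem~\ref{thm:grdpg}). Correlation is thus worth a constant factor per coordinate, and no more. For block models with Gaussian weights we determine this factor exactly, for every $\rho\in(0,1)$ (Theorem~\ref{thm:sharp}). Nonlinear embeddings do not improve on linear ones in the exponent. In a balanced Gaussian planted partition, spectral embedding attains the optimal exponent for the assignment criterion.

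For given Gaussian features, the performance of linear assignment is well understood (Dai et al., 2019; Kunisky and Niles-Weed, 2022), and our upper bounds are calculations of that kind. The contribution here is the converse over all feature maps. Dimension lower bounds in retrieval (Weller et al., 2025; Bangachev et al., 2026) concern the representation of prescribed relevance patterns. Closest in technique are the Borsuk--Ulam bounds on the sign-rank of Gap Hamming Distance by Hatami et al.\ (2023) and Frick et al.\ (2026), which concern representations that make no errors. We borrow their idea of extracting an odd map from a sign representation. To obtain the error exponent, we combine it with the waist inequality of Gromov (2003), in the form given by Akopyan and Karasev (2018). The resulting inequality is a $d$-dimensional analogue of the balanced case of the noise stability theorem of Borell (1985). To pass from two vertices to a whole graph and an adaptive alignment, we adapt the conditioning method of Raz (1998), Holenstein (2009) and Rao (2011).

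\section{Methodology}

Let $A$ and $B$ be symmetric $n\times n$ matrices with zero diagonal, and let $\sigma$ be a uniform permutation of $[n]$, independent of both. We observe $A$ and the relabeled matrix $B^\sigma$, defined by $B^\sigma_{\sigma(i)\sigma(j)}=B_{ij}$. We write $\Phi$ for the standard normal distribution function. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Embedding and alignment}

\begin{definition}[Embedding scheme]\label{def:scheme}
Let $d,b\ge1$ and $L\ge0$. A \emph{$(d,b,L)$-scheme} consists of at most $2^L$ pairs of measurable maps $(f^\omega,g^\omega)$. Each map assigns to an $n\times n$ matrix a list of $n$ points of $\R^d$, taken from a set of at most $2^b$ points that may depend on $\omega$. After the data are drawn, an index $\omega$ and offsets $\beta\in\R^n$ are chosen as arbitrary functions of $(A,B^\sigma,\sigma)$. The candidates $w$ for a vertex $x$ are ranked by decreasing score
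\[
s(x,w)=\langle f^\omega(A)_x,\;g^\omega(B^\sigma)_w\rangle+\beta_w .
\]
The scheme is \emph{plain} if $\beta=0$.
\end{definition}

The maps may depend on all parameters of the model. They need not be continuous, equal to each other, or efficiently computable. Our lower bounds extend to randomized maps by conditioning on their randomness.

The index $\omega$ represents the alignment. It can hold a $d\times d$ matrix in finite precision, however that matrix was found, or the weights of a nonlinear transformation. It can also hold the images under $\sigma$ of up to $L/\log_2 n$ seeds, which the embeddings may then use.

\subsection{Nearest neighbors and quadratic programs}

Ranking by $\|f_x-g_w\|$ corresponds to the offsets $\beta_w=-\|g_w\|^2/2$. It is also a plain scheme in dimension $d+1$.

For a cost matrix $(c_{xw})$ and $\lambda>0$, the minimizer of $\sum c_{xw}D_{xw}+\lambda\|D\|_F^2$ over nonnegative matrices with given margins has the form
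\begin{equation}\label{eq:qp}
\hat D_{xw}=(2\lambda)^{-1}[\alpha_x+\beta_w-c_{xw}]_+ .
\end{equation}
With squared distance costs, each row of $\hat D$ is therefore a nondecreasing function of scores as in Definition~\ref{def:scheme}. The same holds for entropic regularization. Unsquared distance costs are treated in Section~\ref{sec:dist}.

\subsection{Measures of performance}

Let $\rk(x)$ be the rank of $\sigma(x)$ in the list of $x$, with each tied competitor counted as one half. The \emph{mean normalized rank} is
\[
\MNR=\frac1n\sum_{x=1}^n\frac{\rk(x)-1}{n-1}.
\]
We call a pair $\{x,v\}$ \emph{inverted} if
\[
s(x,\sigma(x))+s(v,\sigma(v))\le s(x,\sigma(v))+s(v,\sigma(x)),
\]
and we write $\INV$ for the fraction of pairs that are inverted. The offsets cancel in this definition. A single inverted pair prevents $\sigma$ from being the unique optimal assignment. In an inverted pair, at least one of the two vertices is tied or beaten by the counterpart of the other. Hence
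\begin{equation}\label{eq:inv}
\MNR\ge \INV/4 .
\end{equation}
This remains true if the lists are formed from nondecreasing functions of the scores, as in Eq.~\eqref{eq:qp}.

\section{Theoretical Results}

We consider a model with binary edges and its weighted analogue. Throughout, $\rho\in(0,1)$ and the pairs $(A_{ij},B_{ij})$, $i<j$, are independent.

\begin{definition}[$\rho$-correlated graphs]
In the \emph{Gaussian model} with mean matrix $M$, the weights $A_{ij}$ and $B_{ij}$ are jointly normal with mean $M_{ij}$, variance one and correlation $\rho$. In this model we put $r=\rho$.

In the \emph{Bernoulli model} with probabilities $P_{ij}\in(0,1)$, both entries are Bernoulli$(P_{ij})$ and their correlation is $\rho$. In this model we put $M_{ij}=\Phi^{-1}(P_{ij})$ and $r=\max_{i<j}r_{ij}$. Here $r_{ij}\in(0,1)$ is the correlation of two jointly normal $N(M_{ij},1)$ variables whose signs have correlation $\rho$.
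\end{definition}

A \emph{$K$-block model} is one in which $M_{ij}$ depends only on the classes of $i$ and $j$ in a partition of $[n]$ into $K$ classes. More generally, we call $x$ and $v$ \emph{twins} if $\sum_{u\ne x,v}(M_{xu}-M_{vu})^2\le2$. Define
\[
\theta_d(r)=(1-r^2)^{(d+1)/2}\exp\bigl(-C_0\sqrt{d\log(d+1)}\bigr),
\qquad r_*=\frac{r}{\sqrt{2-r^2}},
\]
where $C_0$ is the absolute constant supplied by Lemma~\ref{lem:waist}. Our first result is a finite-sample bound.

\begin{theorem}\label{thm:main}
In either model, suppose that there are $m$ disjoint groups, each consisting of $h\ge2$ pairwise twins. Put $\tau=mh(h-1)/\{n(n-1)\}$.
\begin{enumerate}
\item[(a)] With $\theta=\theta_d(r)$, every $(d,b,L)$-scheme satisfies
\[
\PP\Bigl(\INV\le\frac{\theta\tau}{8}\Bigr)\le 2^{L+1}\exp\Bigl(-\frac{(1-r)\theta^2mh}{8000\,b}\Bigr).
\]
\item[(b)] With $\theta=\theta_d(r_*)$, every plain $(d,b,L)$-scheme satisfies
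\[
\PP\Bigl(\MNR\le\frac{\theta\tau}{16}\Bigr)\le 2^{L+1}\exp\Bigl(-\frac{(1-r)\theta^2h}{8000\,b}\Bigr).
\]
\end{enumerate}
\end{theorem}

The precision $b$ and the alignment budget $L$ affect only the exceptional probability, and not the error level. No count of bits could give such a bound. In a dense Erd\H{o}s--R\'enyi pair, the adjacencies to $O(\log n)$ seeds identify every vertex (Lyzinski et al., 2014), and all of them fit into one coordinate. The obstruction is that a low-dimensional inner product cannot read them.

We next apply Theorem~\ref{thm:main} to the model studied by Zheng et al.\ (2022).

\begin{definition}[Dense GRDPG of dimension $k$]\label{def:grdpg}
Let $F$ be a distribution on $\R^{d_0}$ with compact support $\mathcal X$ and nonsingular second moment matrix. Let $I_{p,q}$ be diagonal with $p$ entries $1$ and $q=d_0-p$ entries $-1$. Suppose that $x^\top I_{p,q}y\in(0,1)$ for all $x,y\in\mathcal X$. Suppose also that every ball of radius $t\le1$ centered in $\mathcal X$ has mass between $t^k/C_F$ and $C_Ft^k$, for a constant $C_F$. Draw $X_1,\dots,X_n$ independently from $F$. The \emph{$\rho$-correlated generalized random dot product graph} is the Bernoulli model with $P_{ij}=X_i^\top I_{p,q}X_j$.
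\end{definition}

Stochastic block models are the case $k=0$. Degree correction with uniformly distributed weights gives $k=1$.

\begin{theorem}\label{thm:grdpg}
Fix $\rho\in(0,1)$ and $F$ as in Definition~\ref{def:grdpg}, with $0\le k<4$. There are constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $d\le c\log n$ and $b,L\le n^c$, then every $(d,b,L)$-scheme satisfies, with high probability,
\[
\MNR\ge\INV/4\ge e^{-Cd}\,n^{-k/2}.
\]
\item[(b)] If $d_0<d\le(\log n)^2$, then there is a plain $(d,b,L)$-scheme with $b,L=O(d\log n)$ for which
\[
\MNR=O_p\bigl((\log n)^{Ck}\,e^{-cd}\,n^{-k/2}\bigr).
\]
It uses adjacency spectral embedding and $O(d+\log n)$ seeds. If also $d\ge C\log n$, then with high probability it ranks $\sigma(x)$ first for every $x$.
\end{enumerate}
\end{theorem}

The factor $n^{-k/2}$ is the order of the fraction of pairs whose latent positions cannot be told apart. In fixed dimension, correlation improves on it by at most a constant. In a block model, every scheme of fixed dimension within these budgets leaves a positive fraction of the vertices with rank of order $n$. The failure of perfect nomination persists in sparse graphs, with a slightly smaller range of $d$.

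\begin{corollary}\label{cor:sparse}
Fix $K$ and $\rho\in(0,1)$, and consider Bernoulli $K$-block models with all edge probabilities in $[1/n,1-1/n]$. There is $c>0$ such that, if $d\le c\log n/\log\log n$ and $b,L\le n^{1/4}$, every $(d,b,L)$-scheme has an inverted pair with high probability.
\end{corollary}

\subsection{Exact exponents for weighted graphs}

For Gaussian weights, the exponential rates in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:sharp}
Fix $K$ and $\rho,\epsilon\in(0,1)$, and consider Gaussian $K$-block models. Suppose that
\[
1\le d\le\frac{(1-\epsilon)\log n}{\log\{1/(1-\rho^2)\}} .
\]
There is a constant $C$, depending only on $\rho$, such that the following hold with $\Delta_d=\exp(C\sqrt{d\log(d+1)})$.
\begin{enumerate}
\item[(a)] Let $b,L\le n^{\epsilon/3}$. With high probability, every $(d,b,L)$-scheme satisfies the first bound below, and every plain one satisfies the second:
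\[
\INV\ge\frac{(1-\rho^2)^{d/2}}{K\Delta_d},\qquad
\MNR\ge\frac1{K\Delta_d}\Bigl(\frac{2-2\rho^2}{2-\rho^2}\Bigr)^{d/2}.
\]
\item[(b)] For large $n$ there are two plain schemes with $b,L=O(d\log n)$, built from linear functions of the weights to $2d$ seeds, that satisfy respectively
\[
\E\,\INV\le C(1-\rho^2)^{d/2},\qquad
\E\,\MNR\le C\Bigl(\frac{2-2\rho^2}{2-\rho^2}\Bigr)^{d/2}.
\]
\item[(c)] Suppose that the blocks have equal size, and that $M_{ij}$ equals a fixed $\mu>0$ within blocks and zero between blocks. Then adjacency spectral embedding into dimension $d=K$, with a suitable orthogonal alignment, satisfies
\[
\lim_{n\to\infty}\E\,\INV\le K^{-1}(1-\rho^2)^{K/2}.
\]
\end{enumerate}
\end{theorem}

In each lower bound the scheme is fixed before the data are drawn. By (a) and (c), no $K$-dimensional scheme within the budgets improves the inversion rate of spectral embedding in that model by more than the subexponential factor $\Delta_K$. The exponents in (a) differ because an inversion compares two rows of each graph, whereas a single nomination list effectively uses one row of the first graph.

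\subsection{Unsquared distances}\label{sec:dist}

The quadratic program of Zheng et al.\ (2022) uses the cost $\|f_x-g_w\|$. We call a scheme with scores $\beta_w-\|f^\omega(A)_x-g^\omega(B^\sigma)_w\|$ a \emph{distance scheme}. For these we obtain the same dependence on $n$, with a weaker dependence on $d$.

\begin{proposition}\label{prop:dist}
In the setting of Theorem~\ref{thm:grdpg} there are $c,C>0$ with the following property. For fixed $d$ and $b,L\le n^c$, every $(d,b,L)$ distance scheme satisfies, with high probability,
\[
\MNR\ge\INV/4\ge\exp\bigl(-e^{C\sqrt d}\bigr)\,n^{-k/2}.
\]
\end{proposition}

By Eq.~\eqref{eq:qp}, this covers that algorithm in finite precision for every $\lambda>0$. It explains the plateau seen in its block model simulations. It also shows that the remark in Section~3.1 of that paper, that the normalized rank tends to zero for every fixed $\rho>0$, does not extend to block models with $\rho<1$.

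\section{Conclusion}

In dense low-rank models of latent dimension below four, nomination by embedding and alignment extracts a bounded amount of edge correlation per coordinate. Perfect nomination requires, and with seeds is achieved in, dimension of order $\log n$. For Gaussian block models, linear features already achieve the best exponential rate. To do better, a procedure must use more coordinates, use a different kind of score, or pass more information between the graphs than our budget allows.

Several questions are not settled here. For binary edges our bounds differ in the constant of the exponent, because the lower bound passes through the normal correlation $r$. We do not identify the exact multiple of $\log n$ at which perfect nomination becomes possible. Our bounds concern average rank and perfect nomination, and they do not determine the mean reciprocal rank. Finally, we expect that the dependence on $d$ in Proposition~\ref{prop:dist} can be made exponential.

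\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agterberg, J., Y. Park, J. Larson, C. White, C. E. Priebe, and V. Lyzinski (2020). Vertex nomination, consistent estimation, and adversarial modification. \emph{Electronic Journal of Statistics} 14.

Akopyan, A. and R. Karasev (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

Bangachev, K., G. Bresler, J. Kogan, and Y. Polyanskiy (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70.

Chai, S. and M. Z. R\'acz (2024). Efficient graph matching for correlated stochastic block models. arXiv:2412.02661.

Dai, O. E., D. Cullina, and N. Kiyavash (2019). Database alignment with Gaussian features. \emph{AISTATS}.

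Ding, J. and Z. Li (2023). A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266.

Frick, F., K. Hosseini, and A. Vasileuski (2026). A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geometric and Functional Analysis} 13.

Hatami, H., K. Hosseini, and X. Meng (2023). A Borsuk--Ulam lower bound for sign-rank and its applications. \emph{STOC}.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69.

Holenstein, T. (2009). Parallel repetition: simplification and the no-signaling case. \emph{Theory of Computing} 5.

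Kunisky, D. and J. Niles-Weed (2022). Strong recovery of geometric planted matchings. \emph{SODA}.

Lyzinski, V., D. E. Fishkind, and C. E. Priebe (2014). Seeded graph matching for correlated Erd\H{o}s--R\'enyi graphs. \emph{Journal of Machine Learning Research} 15.

Lyzinski, V., K. Levin, and C. E. Priebe (2019). On consistent vertex nomination schemes. \emph{Journal of Machine Learning Research} 20.

Mao, C., Y. Wu, J. Xu, and S. H. Yu (2023). Random graph matching at Otter's threshold via counting chandeliers. \emph{STOC}.

Patsolic, H. G., Y. Park, V. Lyzinski, and C. E. Priebe (2020). Vertex nomination via seeded graph matching. \emph{Statistical Analysis and Data Mining} 13.

Rao, A. (2011). Parallel repetition in projection games and a concentration bound. \emph{SIAM Journal on Computing} 40.

Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing} 27.

Rubin-Delanchy, P., J. Cape, M. Tang, and C. E. Priebe (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. \emph{Journal of the Royal Statistical Society B} 84. arXiv:1709.05506.

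Weller, O., M. Boratko, I. Naim, and J. Lee (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.

Zheng, R., V. Lyzinski, C. E. Priebe, and M. Tang (2022). Vertex nomination between graphs via spectral embedding and quadratic programming. \emph{Journal of Computational and Graphical Statistics} 31. arXiv:2010.14622.

\endgroup

\appendix

\section{Proof of Theorem \ref{thm:main}}

We first reduce to Gaussian weights. Given a Bernoulli model, draw $(\tilde A,\tilde B)$ from the Gaussian model with mean $M$ and correlation $r$. With $\lambda_{ij}=r_{ij}/r$ and independent standard normals $\eta_{ij}$, put
\[
A_{ij}=\mathbf 1\Bigl\{M_{ij}+\lambda_{ij}(\tilde A_{ij}-M_{ij})+\sqrt{1-\lambda_{ij}^2}\,\eta_{ij}>0\Bigr\},
\qquad B_{ij}=\mathbf 1\{\tilde B_{ij}>0\}.
\]
Then $(A,B)$ has the required Bernoulli law. Given $\eta$, the matrix $A$ is a function of $\tilde A$, and $B^\sigma$ is a function of $\tilde B^\sigma$. It therefore suffices to treat the Gaussian model with correlation $r$.

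Fix $\omega$, and write $f_u=f^\omega(A)_u$ and $g_u=g^\omega(B^\sigma)_{\sigma(u)}$. A \emph{test pair} is an ordered pair $(x,v)$ of distinct vertices in the same group.
\begin{itemize}
\item For part (a), call it \emph{bad} if $\langle f_x-f_v,g_x-g_v\rangle\le0$, and put $(\theta,N)=(\theta_d(r),mh)$.
\item For part (b), call it \emph{bad} if $\langle f_x,g_x-g_v\rangle\le0$, and put $(\theta,N)=(\theta_d(r_*),h)$.
\end{itemize}
Let $\Lambda$ be the fraction of test pairs that are bad. If $\omega$ is selected, then $\INV\ge\tau\Lambda$ in (a) and $\MNR\ge\tau\Lambda/2$ in (b). By a union bound over $\omega$, it is enough to prove
\begin{equation}\label{eq:goal}
\PP(\Lambda\le\theta/8)\le2\exp\{-(1-r)\theta^2N/(8000b)\}.
\end{equation}

For $R\subset[n]$, an \emph{$R$-cell} is an event of positive probability obtained by specifying $(f_u,g_u)_{u\in R}$. There are at most $2^{2b|R|}$ of them. Lemma~\ref{lem:cell} below shows that every $R$-cell $\mathcal E$ satisfies
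\begin{equation}\label{eq:cell}
\E[\Lambda\mid\mathcal E]\ge\frac\theta2\Bigl(1-\frac{2|R|}N\Bigr)-\frac{32\{b+\log(1/\PP(\mathcal E))\}}{(1-r)N}.
\end{equation}

Let $u_j=\E(1-\Lambda)^j$. This is the probability that none of $j$ independent uniform test pairs is bad. Given those pairs, with vertex set $R$, that event is a union of at most $2^{4bj}$ cells. Summing over these cells and averaging over the pairs gives
\[
u_j=\E_R\sum_{\mathcal E}\PP(\mathcal E),\qquad
u_j-u_{j+1}=\E_R\sum_{\mathcal E}\PP(\mathcal E)\,\E[\Lambda\mid\mathcal E].
\]
If $u_j>0$, Jensen's inequality bounds the mean of $\log(1/\PP(\mathcal E))$ under the weights $\PP(\mathcal E)/u_j$ by $\log(2^{4bj}/u_j)$. Hence
\[
\frac{u_{j+1}}{u_j}\le1-\frac\theta2+\frac{2\theta j}N+\frac{32\{b+4bj+\log(1/u_j)\}}{(1-r)N}.
\]

Put $j_0=\lfloor(1-r)\theta N/(1000b)\rfloor$. We claim that $u_{j_0}\le(1-\theta/4)^{j_0}$. This is clear if $u_{j_0}\le e^{-j_0}$. Otherwise $\log(1/u_j)\le j_0$ for all $j<j_0$, so the expression in braces is at most $5bj_0$. Each ratio is then at most $1-\theta/2+0.002\,\theta+0.16\,\theta\le1-\theta/4$, which proves the claim. By Markov's inequality,
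\[
\PP(\Lambda\le\theta/8)\le u_{j_0}(1-\theta/8)^{-j_0}\le e^{-\theta j_0/8},
\]
and Eq.~\eqref{eq:goal} follows. \qed

\medskip
It remains to prove Eq.~\eqref{eq:cell}. We write $\gamma$ for the standard Gaussian measure in any dimension, and $\chi_j$ for the norm of a standard normal vector in $\R^j$. We use the following consequence of Theorem~4.2 of Akopyan and Karasev (2018).

\begin{quote}
\emph{Waist inequality.} If $\Psi:\R^\ell\to\R^j$ is continuous and odd, and $y\sim\gamma$, then the distance from $y$ to $\Psi^{-1}(0)$ is stochastically dominated by $\chi_j$.
\end{quote}
When $\ell\le j$ this is immediate from $\Psi(0)=0$.

\begin{lemma}\label{lem:waist}
Let $Y\sim N(w,I_\ell)$ with $\|w\|\le1$. Let $X=rY+\sqrt{1-r^2}\,\xi$, where $\xi\sim\gamma$ is independent of $Y$ and $0<r<1$. Let $F$ and $G$ be finitely valued random vectors in $\R^d$, generated independently by Markov kernels from $X$ and from $Y$ respectively. Suppose that $\PP(G=u\mid Y=y)=\PP(G=-u\mid Y=-y)$ for all $u,y$. Then
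\[
\PP(\langle F,G\rangle\le0)\ge\theta_d(r).
\]
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the finite symmetric set of values of $G$. For $u\in\mathcal U$ define
\[
k_u(x)=\tfrac12\PP(\langle F,u\rangle\le0\mid X=x)+\tfrac12\PP(\langle F,u\rangle\ge0\mid X=-x),
\]
and put $p_u(y)=\E\,k_u(ry+\sqrt{1-r^2}\,\xi)$. Each $p_u$ is continuous, and $p_{-u}(-y)=p_u(y)$.

Let $e(y)=\PP(\langle F,G\rangle\le0\mid Y=y)$. The symmetry of $G$ gives
\[
\tfrac12\{e(y)+e(-y)\}=\sum_u\PP(G=u\mid Y=y)\,p_u(y)\ge\min_up_u(y).
\]
The density of $Y$ with respect to $\gamma$ is at least the even function $\exp(-\tfrac12-|\langle w,y\rangle|)$. Therefore
\begin{equation}\label{eq:sym}
\PP(\langle F,G\rangle\le0)\ge\int\exp\bigl(-\tfrac12-|\langle w,y\rangle|\bigr)\min_up_u(y)\,d\gamma(y).
\end{equation}

Consider the continuous odd map
\[
\Psi(y)=\Bigl(\sum_{u\in\mathcal U}\Bigl[\frac1{d+1}-p_u(y)\Bigr]_+u,\ \ \langle w,y\rangle\Bigr)\in\R^{d+1}.
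\]
We claim that $\Psi(z)=0$ implies $p_u(z)\ge1/(d+1)$ for all $u$. Suppose not. Then the origin is a convex combination of vectors $u$ with $p_u(z)<1/(d+1)$. By Carath\'eodory's theorem at most $d+1$ of them, say the $u_i$, suffice. Every vector of $\R^d$ has a nonpositive inner product with some $u_i$, and a nonnegative inner product with some $u_i$. Thus $\sum_ik_{u_i}\ge1$ everywhere, and so $\sum_ip_{u_i}(z)\ge1$. This is a contradiction.

For a measurable $k$ with values in $[0,1]$, the Neyman--Pearson lemma gives
\[
\E\,k(\xi+v)\ge\Phi\bigl(\Phi^{-1}(\E\,k(\xi))-\|v\|\bigr).
\]
Let $t(y)$ be the distance from $y$ to $\Psi^{-1}(0)$. Put $s=r^2/(1-r^2)$ and $a=\sqrt{2\log(d+1)}$, so that $\Phi(-a)\le1/(d+1)$. Comparing $y$ with a nearest zero of $\Psi$, we obtain
\[
\min_up_u(y)\ge\Phi\bigl(-a-\sqrt s\,t(y)\bigr),\qquad|\langle w,y\rangle|\le t(y).
\]
Write $\chi=\chi_{d+1}$. By Eq.~\eqref{eq:sym} and the waist inequality, the probability in question is at least $e^{-1/2}\,\E[e^{-\chi}\Phi(-a-\sqrt s\chi)]$.

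For $z\ge0$ we have $\Phi(-z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$. Absorbing the factor $e^{-s\chi^2/2}$ into the Gaussian density, we get the lower bound
\[
\frac{e^{-(a+1)^2/2}}{\sqrt{2\pi e}}\,(1+s)^{-(d+1)/2}\;\E\exp\Bigl(-\frac{1+(a+1)\sqrt s}{\sqrt{1+s}}\,\chi\Bigr).
\]
By Jensen's inequality the expectation is at least $e^{-(a+2)\sqrt{d+1}}$. Since $(1+s)^{-1}=1-r^2$, the lemma holds with an absolute constant $C_0$.
\end{proof}

For each unordered pair $e$ of vertices, write
\[
A_e=M_e+\sqrt r\,Z_e+\sqrt{1-r}\,\xi_e,\qquad B_e=M_e+\sqrt r\,Z_e+\sqrt{1-r}\,\zeta_e,
\]
with independent standard normals, and put $U_e=(Z_e,\xi_e,\zeta_e)$. The next lemma says that conditioning on an event that is not too rare hardly disturbs a small random set of entries. It holds for any finite set of indices $e$.

\begin{lemma}\label{lem:kl}
Let $\mathcal E$ be an event of positive probability determined by $(A,B,\sigma)$, and let $\nu=\PP(\cdot\mid\mathcal E)$. For a set $J$ of indices put
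\[
D(J)=\E_\nu\,\KL\bigl(\nu(U_J\in\cdot\mid Z_{J^c})\,\big\|\,\gamma\bigr).
\]
If $J$ is a random set that contains each index with probability at most $\eta$, then
\[
\E_JD(J)\le\frac{2\eta}{1-r}\log\frac1{\PP(\mathcal E)}.
\]
\end{lemma}

\begin{proof}
Let $\psi(Z)=\PP(\mathcal E\mid Z)$, which is positive and smooth. Let $H(Z)$ be the divergence from $\gamma$ of the law of $(\xi,\zeta)$ given $Z$ under $\nu$. That law has density at most $1/\psi(Z)$ with respect to $\gamma$. Hence
\[
\E_\nu H\le\E_\nu\log(1/\psi)\le\log\E_\nu(1/\psi)=\log(1/\PP(\mathcal E)).
\]
By the chain rule,
\[
D(J)=\E_\nu\KL\bigl(\nu(Z_J\in\cdot\mid Z_{J^c})\,\|\,\gamma\bigr)+\E_\nu\KL\bigl(\nu((\xi,\zeta)_J\in\cdot\mid Z)\,\|\,\gamma\bigr).
\]
Shearer's inequality for divergence from a product measure bounds the average of the second term by $\eta\,\E_\nu H$.

The Gaussian logarithmic Sobolev inequality bounds the first term by $\frac12\E_\nu\|\nabla_J\log\psi\|^2$, whose average is at most $\frac\eta2\E_\nu\|\nabla\log\psi\|^2$. Differentiating the Gaussian density gives
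\[
\nabla\log\psi(Z)=\sqrt{r/(1-r)}\;\E_\nu[\xi+\zeta\mid Z].
\]
The squared norm of the mean of any law is at most twice its divergence from $\gamma$. Thus $\|\nabla\log\psi\|^2\le4rH/(1-r)$. The two terms together average to at most $\eta\frac{1+r}{1-r}\E_\nu H$.
\end{proof}

\begin{lemma}\label{lem:cell}
Every $R$-cell $\mathcal E$ satisfies Eq.~\eqref{eq:cell}.
\end{lemma}

\begin{proof}
Let $\nu=\PP(\cdot\mid\mathcal E)$ and $\kappa=\log(1/\PP(\mathcal E))$. We use the Hellinger distance, given by $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It satisfies $\mathsf H^2\le\KL$ and, for every event $S$,
\begin{equation}\label{eq:hell}
\mu(S)\ge\tfrac12\mu'(S)-\mathsf H^2(\mu,\mu').
\end{equation}
Let $J_x$ be the set of indices $e$ that contain the vertex $x$. For a test pair $(x,v)$ put $J=J_x\cup J_v$. A uniform test pair meets $R$ with probability at most $2|R|/(mh)$. Its set $J$ contains a given index with probability at most $4/(mh)$, so Lemma~\ref{lem:kl} gives
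\begin{equation}\label{eq:D}
\E_{x,v}D(J)\le\frac{8\kappa}{(1-r)mh}.
\end{equation}

Fix a test pair disjoint from $R$. The cell is the intersection of an event determined by $A$ and an event determined by $(B,\sigma)$. Given $(Z_{J^c},U_J)$, the variables $A_{J^c}$ and $(B_{J^c},\sigma)$ are independent under $\PP$, and their laws do not depend on $U_J$. They therefore remain independent under $\nu$. Moreover, under $\nu$ the conditional law of $(f_x,f_v)$ is a kernel of $(Z_{J^c},A_J)$, and that of $(g_x,g_v)$ is a kernel of $(Z_{J^c},B_J)$. Where the relevant event has conditional probability zero, we let the kernel output $(0,0)$.

The second kernel is symmetric in $x$ and $v$. To see this, let $\pi$ be their transposition. The map $(B,\sigma)\mapsto(B^\pi,\sigma\circ\pi)$ leaves $B^\sigma$, $B_{J^c}$ and $(g_u)_{u\in R}$ unchanged, preserves the law of $\sigma$, and exchanges $g_x$ with $g_v$. Thus exchanging rows $x$ and $v$ in the input $B_J$ exchanges the two outputs.

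Define a law $\nu'$ by drawing $Z_{J^c}$ from $\nu$, drawing $U_J\sim\gamma$ independently, and applying the two kernels. On these variables, $\mathsf H^2(\nu,\nu')\le D(J)$. Write $A_x,B_x,M_x$ for rows restricted to the columns outside $\{x,v\}$, and put $Y=(B_x-B_v)/\sqrt2$. Under $\nu'$ we have $Y\sim N(w,I)$ with $w=(M_x-M_v)/\sqrt2$. Since $x$ and $v$ are twins, $\|w\|\le1$.

\emph{Part (a).} Under $\nu'$, condition on $Z_{J^c}$, $U_{\{x,v\}}$, $A_x+A_v$ and $B_x+B_v$. Up to an additive constant, $(A_x-A_v)/\sqrt2$ is $rY$ plus independent $N(0,(1-r^2)I)$ noise. Exchanging the two rows of $B$ negates $Y$. So Lemma~\ref{lem:waist} applies with $F=f_x-f_v$ and $G=g_x-g_v$, and the pair is bad with $\nu'$-probability at least $\theta_d(r)$. By Eq.~\eqref{eq:hell}, it is bad with $\nu$-probability at least $\theta/2-D(J)$. Averaging over test pairs and using Eq.~\eqref{eq:D} gives Eq.~\eqref{eq:cell}.

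\emph{Part (b).} Here we also need that $f_x$ hardly depends on row $v$. Put $J'=J\setminus J_x$ and
\[
D'=\E_\nu\KL\bigl(\nu(U_{J'}\in\cdot\mid Z_{J^c},U_{J_x},f_x)\,\big\|\,\gamma\bigr).
\]
Fix $x$ and freeze $U_{J_x}$. Apply Lemma~\ref{lem:kl} on the indices outside $J_x$ to each event $\mathcal E_a=\mathcal E\cap\{f_x=a\}$, with $\eta=2/(h-1)\le4/h$. There are at most $2^b$ values $a$. By Jensen's inequality, the $\nu$-mean of $\log(1/\PP(\mathcal E_a\mid U_{J_x}))$, evaluated at $a=f_x$, is therefore at most $b+\kappa$. Hence
\begin{equation}\label{eq:Dprime}
\E_{x,v}D'\le\frac{8(b+\kappa)}{(1-r)h}.
\end{equation}

Let $T$ act on laws of $(Z_{J^c},U_J,f_x)$ by replacing $U_{J'}$ with an independent draw from $\gamma$. By the triangle inequality and data processing,
\[
\mathsf H(\nu,T\nu')\le\mathsf H(\nu,T\nu)+\mathsf H(T\nu,T\nu')\le\sqrt{D'}+\sqrt{D(J)}.
\]
This bound persists when $(g_x,g_v)$ is appended to both laws by its kernel.

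Under $T\nu'$, the variable $U_J$ has law $\gamma$ and is independent of $Z_{J^c}$, and $f_x$ is generated from $(Z_{J^c},A_{J_x})$ alone. Condition on $Z_{J^c}$, $U_{\{x,v\}}$ and $B_x+B_v$. Up to an additive constant, $A_x$ is $rY/\sqrt2$ plus independent $N(0,(1-r^2)I)$ noise. After division by $\sqrt{1-r^2/2}$, this is the setting of Lemma~\ref{lem:waist} with parameter $r_*$, $F=f_x$ and $G=g_x-g_v$. So the pair is bad with $\nu$-probability at least $\theta/2-2D(J)-2D'$. Averaging and using Eqs.~\eqref{eq:D} and~\eqref{eq:Dprime} completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{thm:grdpg} and Corollary \ref{cor:sparse}}\label{app:B}

We begin with two observations. First, if all $P_{ij}$ lie in $[p_0,1-p_0]$, then
\begin{equation}\label{eq:r}
1-r\ge c(1-\rho)^2/\log(1/p_0)
\end{equation}
for an absolute $c>0$. By symmetry consider $p=P_{ij}\le1/2$, and put $t=-\Phi^{-1}(p)$. The probability that two standard normals with correlation $z$ both exceed $t$ has derivative $e^{-t^2/(1+z)}/(2\pi\sqrt{1-z^2})$ in $z$. Integrating from $r_{ij}$ to $1$ gives
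\[
(1-\rho)p(1-p)\le e^{-t^2/2}\arccos(r_{ij})/(2\pi).
\]
Since $p\ge c\,e^{-t^2/2}/(1+t)$ and $t^2\le2\log(1/p)$, Eq.~\eqref{eq:r} follows.

Second, suppose that $[n]$ is partitioned into $Q\le n/4$ classes of pairwise twins. Cut each class into groups of size $h=\lfloor n/(2Q)\rfloor$ and discard the remainders. At most $Qh\le n/2$ vertices are lost, and $h-1\ge n/(6Q)$. Hence
\begin{equation}\label{eq:groups}
mh\ge n/2,\qquad\tau\ge1/(12Q).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
By Eq.~\eqref{eq:r}, $1-r\ge c'/\log n$. If $c$ is small, then $\theta_d(r)\ge n^{-1/8}$ for large $n$. Apply Theorem~\ref{thm:main}(a), using Eq.~\eqref{eq:groups} with $Q=K$. The exponent in the probability bound is at least of order $n^{1/2}/\log n$, which dominates $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grdpg}(a)]
By compactness the edge probabilities lie in $[p_0,1-p_0]$ for a fixed $p_0>0$. Thus $r$ is bounded away from one, and $\theta_d(r)\ge e^{-C_1d}$. The function $\Phi^{-1}$ is Lipschitz on this interval. By the lower bound on the mass of balls, $\mathcal X$ can be partitioned into $Q\le C_2n^{k/2}$ regions so small that vertices in the same region are twins. If $Q\le n/4$ we use Eq.~\eqref{eq:groups}.

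If $Q>n/4$, let $S$ be $n$ minus the number of occupied regions. There are at least $S/2$ disjoint twin pairs. A region of mass $p$ contributes $np-1+(1-p)^n$ to $\E S$. This function is convex, and it is at least $c_1n^2p^2$ when $np\le4$. Hence $\E S\ge c_1n^2/Q$, which diverges because $k<4$. Deleting a vertex changes $S$ by one if the vertex shares its region, and leaves $S$ unchanged otherwise. At most $2S$ vertices share a region, so the Efron--Stein inequality gives $\mathrm{Var}\,S\le2\,\E S$. Thus $S\ge\E S/2$ with high probability, and we take $h=2$.

In both cases, with high probability, $\tau\ge c_2n^{-k/2}$ and $mh\ge c_2n^{\min\{1,\,2-k/2\}}$. Apply Theorem~\ref{thm:main}(a) conditionally on the latent positions. Its probability bound tends to zero if $(2C_1+2)c<\min\{1,2-k/2\}$. Eq.~\eqref{eq:inv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grdpg}(b)]
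Let $X$ be the matrix of latent positions. Let $\tilde X$, $\hat X_1$ and $\hat X_2$ be the $d_0$-dimensional spectral embeddings of $XI_{p,q}X^\top$, $A$ and $B$. Their columns are the eigenvectors of the $d_0$ eigenvalues of largest modulus, scaled by the square roots of those moduli. We use the uniform consistency theorem of Rubin-Delanchy et al.\ (2022, Section~3.1) in its orthogonal form. It provides a constant $c_3$ and orthogonal matrices $W_1,W_2$ such that
\[
\max_x\|(\hat X_iW_i-\tilde X)_x\|=o_p(\delta),\qquad i=1,2,\qquad\delta=(\log n)^{c_3}n^{-1/2}.
\]
With high probability the least singular value of $X$ is of order $\sqrt n$, and $\tilde X=XT$ with $TI_{p,q}T^\top=I_{p,q}$. Since $\|\tilde X\|\le\sqrt n$, it follows that $\|T^{-1}\|=\|T\|$ is bounded by a constant.

Let $\hat W$ be the orthogonal Procrustes solution computed with the first $\lceil\log n\rceil$ vertices as seeds. By the law of large numbers, the corresponding rows of $\hat X_1$ have least singular value of order $\sqrt{\log n}$. The residual of $\hat W$ is at most that of $W_1W_2^\top$, so $\|\hat W-W_1W_2^\top\|=o_p(\delta)$. Thus, uniformly in $x$ and $v$,
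\[
\|(\hat X_1\hat W)_x-(\hat X_2)_v\|=\|\tilde X_x-\tilde X_v\|+o_p(\delta).
\]

Take a fixed set $\mathcal S$ of $d-d_0-1$ seeds. Represent $x$ and $\sigma(v)$ by
\[
\bigl(\delta^{-1}(\hat X_1\hat W)_x,\ (A_{xu})_{u\in\mathcal S}\bigr)
\quad\text{and}\quad
\bigl(\delta^{-1}(\hat X_2)_v,\ (B_{vu})_{u\in\mathcal S}\bigr),
\]
and rank by distance. After rounding $\hat W$ and the coordinates to multiples of $1/n$, this is a plain scheme of dimension $d$ with the stated budgets.

With high probability, the spectral part of the squared distance is at most one for every true pair. On that event, and the events above, $\sigma(v)$ can tie or beat $\sigma(x)$ in the list of $x$ only if
\[
\|X_x-X_v\|\le C_3\delta\sqrt d
\quad\text{and}\quad
\sum_{u\in\mathcal S\setminus\{x,v\}}\bigl(|A_{xu}-B_{vu}|-|A_{xu}-B_{xu}|\bigr)\le3.
\]
The first event has probability $O((\delta\sqrt d)^k)$. Given latent positions that satisfy it, the summands are independent and lie in $[-1,1]$. Their means are $2\rho P_{xu}(1-P_{xu})+o(1)$. By Hoeffding's inequality the second event has conditional probability $O(e^{-c_4d})$.

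The expected fraction of ordered pairs that satisfy both conditions is therefore $O((\delta\sqrt d)^ke^{-c_4d})$, and Markov's inequality gives the rate. If $d\ge C\log n$ with $C$ large, the expected number of such pairs tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

\emph{Part (a).} Use Eq.~\eqref{eq:groups} with $Q=K$, so that $h$ is of order $n$. The condition on $d$ gives
\[
\theta_d(r_*)^2\ge\theta_d(\rho)^2\ge n^{-1+\epsilon-o(1)}.
\]
Both probability bounds in Theorem~\ref{thm:main} are thus at most $2^{L+1}\exp(-n^{2\epsilon/3-o(1)})$, which tends to zero. It remains to note that $1-r_*^2=(2-2\rho^2)/(2-\rho^2)$.

\emph{Part (b).} Choose seeds $u_1,u_1',\dots,u_d,u_d'$ in one block, and put
\[
Y_x=\bigl((A_{xu_i}-A_{xu_i'})/\sqrt2\bigr)_{i\le d},\qquad
Y_x'=\bigl((B_{xu_i}-B_{xu_i'})/\sqrt2\bigr)_{i\le d}.
\]
For non-seeds $x$, these are independent pairs of standard normal vectors with correlation $\rho$. Pairs of vertices that involve a seed form a fraction $O(d/n)$, which is negligible because $(1-\rho^2)^{d/2}\ge n^{-1/2}$. Truncate the coordinates at $\pm n$ and round them to multiples of $n^{-3}$. Outside an event of negligible probability, this changes each comparison below by at most one.

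The first scheme uses the score $\langle Y_x,Y_v'\rangle$. For standard normal vectors $(V,V')$ in $\R^d$ with correlation $\rho$, and $t=\rho/(1-\rho^2)$, we have
\begin{equation}\label{eq:mgf}
\E\,e^{-t\langle V,V'\rangle}=\{1+2t\rho-t^2(1-\rho^2)\}^{-d/2}=(1-\rho^2)^{d/2}.
\end{equation}
Apply Markov's inequality with $V=(Y_x-Y_v)/\sqrt2$ and $V'=(Y_x'-Y_v')/\sqrt2$ to bound $\E\,\INV$.

The second scheme keeps $d-1$ coordinates and ranks by $\|Y_x-\rho Y_v'\|$. It is plain of dimension $d$. Integrating first over $Y_x$ gives
\begin{align*}
\E\exp\Bigl(\frac{\|Y_x-\rho Y_x'\|^2-\|Y_x-\rho Y_v'\|^2}{4(1-\rho^2)}\Bigr)
&=\E\exp\Bigl(-\frac{\rho^2\|Y_x'-Y_v'\|^2}{8(1-\rho^2)}\Bigr)\\
&=\Bigl(\frac{2-2\rho^2}{2-\rho^2}\Bigr)^{(d-1)/2}.
\end{align*}
Markov's inequality now bounds $\E\,\MNR$.

\emph{Part (c).} Let the columns of $U\in\R^{n\times K}$ be the normalized block indicators, and let $\lambda=\mu n/K$. Write $A=\lambda UU^\top+E_1$, so that $\|E_1\|=O_p(\sqrt n)$. The spectral embedding is $\hat X_1=A\hat U\hat S^{-1/2}$, where $(\hat U,\hat S)$ are the leading $K$ eigenvectors and eigenvalues. By the inequalities of Weyl and Davis--Kahan, there is an orthogonal $W_1$ for which $V_1=\hat U(\hat S/\lambda)^{-1/2}W_1$ satisfies $\|V_1-U\|_F=O_p(n^{-1/2})$. Then
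\[
\sqrt\lambda\,\hat X_1W_1=\lambda UU^\top V_1+E_1U+E_1(V_1-U).
\]
The rows of the first term are constant on blocks. On block $i$ they equal $\mu\sqrt{n/K}$ times the $i$th coordinate vector, plus $O_p(1)$. The last term has Frobenius norm $O_p(1)$, so a uniformly chosen row of it is $o_p(1)$. The same expansion holds for $B$, with $E_2$ and $W_2$. We align by $W_1W_2^\top$; rounding to $O(\log n)$ bits per entry does not affect the limit.

Take a uniform pair of vertices. If they lie in different blocks, the first term dominates, and with high probability the pair is not inverted. With probability tending to $1/K$ they lie in the same block, and the first term cancels. The differences of the two rows of $E_1U$ and of $E_2U$ then converge jointly in law to $\sqrt2(V,V')$, with $(V,V')$ as above and $d=K$. Hence $\E\,\INV\to K^{-1}\PP(\langle V,V'\rangle\le0)$, and Eq.~\eqref{eq:mgf} finishes the proof. \qed

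\section{Proof of Proposition \ref{prop:dist}}

The proof of Theorem~\ref{thm:main}(a) uses the form of the score only through Lemma~\ref{lem:waist}. Let $(X,Y)$ be as in that lemma. Let finitely valued pairs $(f,f')$ and $(g,g')$ be generated by kernels from $X$ and $Y$, where negating $Y$ exchanges $g$ and $g'$. Let $\mathcal G$ be the event
\[
\|f-g\|+\|f'-g'\|<\|f-g'\|+\|f'-g\|.
\]
We show that $1-\PP(\mathcal G)\ge\exp(-e^{C\sqrt d})$ when $r$ is bounded away from one. The proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:grdpg}(a) then apply with this value of $\theta$. By the Cauchy--Schwarz inequality, an event of probability $p$ when $w=0$ has probability at least $p^2/e$ when $\|w\|\le1$. So we may assume that $w=0$.

By quantifier elimination, $\mathcal G$ is a fixed Boolean combination of polynomial inequalities in the four squared distances. A class defined by a bounded number of polynomial inequalities of bounded degree in $2d$ parameters has VC dimension $O(d)$ (Goldberg and Jerrum, 1995). Hence the sets $\{(f,f'):\mathcal G\}$, indexed by $(g,g')$, have VC dimension at most some $D=O(d)$.

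Let $\pi(t)$ be the probability of $\mathcal G$ when $X$ and $Y$ are standard normal with correlation $t$. The exchange symmetry gives $\pi(-r)\le1-\pi(r)$. For $|t|\le r$ write
\[
X=\sqrt{|t|}\,Z+\sqrt{1-|t|}\,\xi,\qquad Y=\mathrm{sgn}(t)\sqrt{|t|}\,Z+\sqrt{1-|t|}\,\zeta.
\]
If $\xi$ and $\zeta$ have correlation $\eta$, then $X$ and $Y$ have correlation $t+(1-|t|)\eta$. Condition on $Z$ and on the auxiliary randomness of the kernels. Lemma~\ref{lem:vc} below and Jensen's inequality give
\[
\pi\bigl(t+(1-|t|)\eta\bigr)\le C_1\pi(t)^{1/3},\qquad0\le\eta\le(24D)^{-1/2}.
\]
We reach $r$ from $-r$ in $j=O(\sqrt d)$ such steps, so $\pi(r)\le C_1^{3/2}\pi(-r)^{3^{-j}}$. Thus either $\pi(r)\le1/2$, or $1-\pi(r)\ge\pi(-r)\ge(2C_1^{3/2})^{-3^j}$. Both cases give the required bound. \qed

\begin{lemma}\label{lem:vc}
Let $y\mapsto S(y)$ be a measurable map into a finite class of measurable sets of VC dimension at most $D$, where $D\ge1$. Let $p_\eta=\PP(\xi\in S(\zeta))$, where $\xi$ and $\zeta$ are standard normal vectors with correlation $\eta$. There is an absolute constant $C_1\ge1$ such that $p_\eta\le C_1p_0^{1/3}$ for $0\le\eta\le(24D)^{-1/2}$.
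\end{lemma}

\begin{proof}
If $p_0=0$ the claim follows from absolute continuity. Otherwise put $\delta=p_0^{2/3}$ and $\delta_i=2^{-i}\delta$. By Markov's inequality, $\gamma(S(\zeta))>\delta$ with probability at most $p_0^{1/3}$.

Consider the sets in the class of measure at most $\delta$. By Haussler (1995), they have a $\delta_i$-net in $L^1(\gamma)$ of size at most $(C/\delta_i)^D$. For $i=0$ we use the empty set as the net. Up to a null set, each of these sets is covered by the differences of its successive net approximations. The differences at level $i$ have measure at most $2\delta_i$, and there are at most $(2C/\delta_i)^{2D}$ of them.

Gaussian hypercontractivity from $L^{4/3}$ to $L^{8D}$ applies because $\eta^2\le1/(24D)$. It gives $\|\PP(\xi\in S\mid\zeta)\|_{8D}\le\gamma(S)^{3/4}$ for every set $S$. The expected maximum of $\PP(\xi\in S\mid\zeta)$ over the differences at level $i$ is therefore at most $(2C/\delta_i)^{1/4}(2\delta_i)^{3/4}$. The sum over $i$ is $O(\delta^{1/2})=O(p_0^{1/3})$.
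\end{proof}

\end{document}
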